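# No Dimension-Free Quantum Speedup over Hutchinson's Diagonal Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $A\in\mathbb R^{n\times n}$ is accessible only through matrix-vector products and that its off-diagonal part has Frobenius norm at most $1$. Dharangutte and Musco showed that Hutchinson's estimator finds $\operatorname{diag}(A)$ to Euclidean error $\epsilon$, with probability $2/3$, from $O(1/\epsilon^2)$ products, however large $n$ is. We prove that this dimension-free bound cannot be improved even by a quantum algorithm that makes adaptive, exact matrix-vector queries in superposition. For $\epsilon$ below an absolute constant and $n\ge 1/\epsilon^2$, every such algorithm needs

$$\Omega\left(\min\left\{\frac1{\epsilon^2},\ \left(\frac{n}{\epsilon^2\log n}\right)^{1/3}\right\}\right)$$

queries. We also give a quantum algorithm that matches the second term up to a logarithmic factor. So, up to logarithmic factors, the quantum advantage over Hutchinson's estimator ends at dimension $1/\epsilon^4$.

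## 1 Introduction

We study how far quantum queries can improve on Hutchinson's diagonal estimator [Hut90, BKS07]. Given independent random sign vectors $g^1,\dots,g^m$, the estimator returns $\frac1m\sum_{j} g^j\odot Ag^j$, where $\odot$ is the entrywise product. Write $\bar A$ for the off-diagonal part of $A$. Sharpening [BN22], Dharangutte and Musco [DM23] proved that the estimator has Euclidean error $O(\sqrt{\log(2/\delta)/m})\,\|\bar A\|_F$ with probability $1-\delta$. The dimension does not appear. They asked whether another estimator could do better.

For classical algorithms and constant $\delta$, Amsel et al. [ACK+24] showed that none can. However, the rate $1/\sqrt m$ comes from Monte Carlo averaging, which quantum computers often accelerate. Matrix-vector products are also usually computed by a program, which could be run in superposition. This suggests the following model, a version of the one in [CHL21, ACF+26].

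**Definition 1 (Quantum matrix-vector algorithm).** The state space is $L^2(\Omega)$, for a discrete or continuous measure space $\Omega$ of basis labels. A *query* is specified by measurable maps $x,y:\Omega\to\mathbb R^n$. It multiplies the amplitude at $\omega$ by

$$\exp\big(i\,x(\omega)^TA\,y(\omega)\big).$$

An $m$-query algorithm starts in a fixed state, applies $m$ queries interleaved with arbitrary unitaries, and ends with a measurement whose outcome is a vector $\tilde d\in\mathbb R^n$. Only the query phases depend on $A$.

Up to a Fourier transform, the oracle $|y,w\rangle\mapsto|y,w+Ay\rangle$ is a single query. So are its inverse, its controlled version, and the same oracle for $A^T$. We count only queries, and we do not limit their norm or precision.

Let $Q(n,\epsilon)$ be the least number of queries with which an algorithm achieves $\|\tilde d-\operatorname{diag}(A)\|_2\le\epsilon$ with probability at least $2/3$, for every $A\in\mathbb R^{n\times n}$ with $\|\bar A\|_F\le1$. Hutchinson's estimator gives $Q(n,\epsilon)=O(1/\epsilon^2)$. Reading the whole matrix takes $n$ queries, so this bound is of interest for $n\ge1/\epsilon^2$. In that range we prove:

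**Theorem 1 (Main Theorem).** *There are absolute constants $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon^2$,*

$$Q(n,\epsilon)\ \ge\ c\,\min\left\{\frac1{\epsilon^2},\ \left(\frac{n}{\epsilon^2\log n}\right)^{1/3}\right\}.$$

*In particular, $Q(n,\epsilon)=\Theta(1/\epsilon^2)$ for $n\ge\epsilon^{-4}\log(1/\epsilon)$. The lower bound still holds under the additional promise that $\|A\|_F\le1$. It also holds under the alternative additional promise that $A$ is symmetric positive semidefinite.*

The second term in the minimum reflects a real speedup.

**Theorem 2.** *For $n\ge2$ and $0<\epsilon\le1/2$,*

$$Q(n,\epsilon)=O\left(\left(\frac{n\log^2(n/\epsilon)}{\epsilon^2}\right)^{1/3}\right).$$

Together with Hutchinson's bound, the two theorems determine $Q(n,\epsilon)$ within a factor $O(\log(1/\epsilon))$ throughout the range of Theorem 1. At $n=\Theta(1/\epsilon^2)$, for example, it is $\tilde\Theta(\epsilon^{-4/3})$.

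Earlier lower bounds do not reach Theorem 1. Childs, Hung and Li [CHL21] proved quantum matrix-vector lower bounds over finite fields and asked for analogues over $\mathbb R$. Such bounds were recently obtained by Childs [Chi26] and by Augustino et al. [ACF+26]. The closest to our problem is Childs's $\Omega(n/\log n)$ bound for computing the trace to error below $1/3$ when the entries are $O(n^{3/2})$. After rescaling, it gives $\tilde\Omega(\epsilon^{-1/3})$ for diagonal estimation. We start from the same observation as these works, that acceptance probabilities contain only low-rank frequencies. Our contribution is a hard distribution, and an inequality for it, that turn this observation into a tight bound on accuracy.

It is also known that black-box estimation of the mean of a random vector has no quantum speedup when there are fewer queries than dimensions [Hei04, CHJ22]. That result does not apply here. Indeed, Theorem 2 beats the Monte Carlo rate with far fewer than $n$ queries.

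We leave open the remaining logarithmic gap, the range $n<1/\epsilon^2$, and the dependence on a small failure probability.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix, and $N^*$ for the conjugate transpose. For real matrices, $\langle M,A\rangle=\operatorname{tr}(M^TA)$. The diagonal matrix with diagonal $z$ is $\operatorname{Diag}(z)$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

**Registers.** A register holds a vector in $\mathbb R^n$ and has state space $L^2(\mathbb R^n)$. We write $w\leftarrow w+Ay$ for the oracle above, where $y$ is a fixed vector or the content of another register. If we prepare $w$ in a narrow Gaussian state, apply the oracle with a fixed $y$, and measure, we obtain $Ay+\varsigma g$. Here $g$ is a fresh standard Gaussian vector and $\varsigma>0$ is as small as we like. We call this a *noisy product*. With $m$ noisy products, Hutchinson's estimator has expected squared error $(\|\bar A\|_F^2+n\varsigma^2)/m$, by the variance formula in [DM23].

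### 2.1 Relation Between Queries and Low-Rank Frequencies

**Definition 2.** A *rank-$r$ test* is a finite sum $h(A)=\sum_M\beta_Me^{i\langle M,A\rangle}$ such that every frequency $M$ is a real matrix of rank at most $r$, and $|h(A)|\le1$ for all real $A$.

The next lemma is the form of the polynomial method [BBC+01] that underlies [CHL21, Chi26, ACF+26].

**Lemma 3.** *Suppose that all the maps $x,y$ of an $m$-query algorithm take finitely many values. Then for every measurable $f$ with $|f|\le1$, the function $A\mapsto\mathbb E[f(\tilde d)]$ is a rank-$2m$ test. Moreover, for an arbitrary $m$-query algorithm, there is a sequence of such algorithms whose output distributions converge to its own in total variation, for every $A$.*

*Proof.* In the finite case, each query is a finite sum of fixed projections multiplied by phases $e^{i\langle xy^T,A\rangle}$. So the final state is a finite sum $\sum_Me^{i\langle M,A\rangle}\psi_M$ with $\operatorname{rank}M\le m$. The expectation of $f$ is a sesquilinear form in this state, so its frequencies are differences of two such $M$.

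In general, approximate $x,y$ pointwise by finitely valued maps. By dominated convergence the queries converge strongly for each $A$. Hence the final states converge in norm. ∎

## 3 Proof of Main Theorem

One might try to reuse the Wishart matrices of [ACK+24], or a matrix with independent Gaussian entries. Neither works. After normalization they have spectral norm $O(1/\sqrt n)$, and Lemma 11 below estimates the diagonal of any such matrix with $O(\log(n/\epsilon)/\epsilon)$ queries.

We instead hide a random diagonal behind noise that is spread over many scales. We show that averaging a low-rank test over this noise gives a function of the diagonal that grows slowly in imaginary directions. To do so, we express an imaginary shift of the diagonal as a complex combination of *real* inputs, on which the test is bounded. Slow growth then prevents the algorithm from learning the diagonal.

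### 3.1 The Hard Distribution

Fix an integer $k\ge1$ and a number $\sigma>0$. Let $\mathcal J$ be the set of positive integers whose residue modulo $4k$ lies in $\{k,\dots,3k\}$. The input is

$$A=W+S+\operatorname{Diag}(z),\qquad W=\sum_{j\in\mathcal J}\frac1j\,U_jV_j^T, \tag{1}$$

with the following independent ingredients.

- The matrices $U_j,V_j\in\mathbb R^{n\times2}$ have i.i.d. standard Gaussian entries.
- The entries of $\sqrt k\,S$ are i.i.d. with density $\frac3{2\pi}(\sin t/t)^4$. This law has variance $3/4$, and its characteristic function vanishes outside $[-4,4]$.
- The vector $z$ is distributed as $\mathcal N(0,\sigma^2I)$.

Since $\sum_{j\ge k}j^{-2}\le2/k$, the series converges almost surely, and every entry of $W+S$ has mean $0$ and variance at most $5/k$. Integrating over $V_j$ and then $U_j$ gives $\mathbb Ee^{i\langle M,W\rangle}=\prod_{j\in\mathcal J}\det(I+MM^T/j^2)^{-1}$.

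For complex square matrices $X,Y$ of equal size, define

$$\Psi(X,Y)=e^{-\operatorname{tr}(X+Y)/2}\prod_{j\in\mathcal J}\det(I+XY/j^2)^{-1}.$$

This function is holomorphic wherever all the determinants are nonzero. It describes an imaginary shift of the noise:

$$\mathbb E\,e^{i\langle M,\,W+iI\rangle}=\Psi(M,M^T). \tag{2}$$

The set $\mathcal J$ is chosen so that the scalar product below decays exponentially in $\operatorname{Re}\lambda$, uniformly in $\operatorname{Im}\lambda$.

**Lemma 4.** *Let $\phi(\lambda)=\prod_{j\in\mathcal J}(1+\lambda^2/j^2)^{-1}$. If $\rho=\operatorname{Re}\lambda>0$, then $|\phi(\lambda)|\le16^k(1+1/\rho)e^{-\rho}$. If $|\lambda|\le1/2$, then $|\phi(\lambda)|\le\pi/2$.*

*Proof.* Put $s_a(w)=2\sin(\pi(a+w)/4k)$. The set $\mathcal J\cup-\mathcal J$ consists of all integers congruent to one of $k,\dots,3k$ modulo $4k$. Euler's product for the sine therefore gives $\phi(\lambda)=\prod_{a=k}^{3k}s_a(0)/s_a(i\lambda)$. Since $\prod_{a=0}^{4k-1}s_a(w)=2\sin\pi w$,

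$$\phi(\lambda)=\frac1{2\sin(\pi i\lambda)}\prod_{a=k}^{3k}s_a(0)\prod_{\substack{0\le a<4k\\ a\notin[k,3k]}}s_a(i\lambda).$$

The last product has $2k-1$ factors, each of modulus at most $2e^{\pi\rho/4k}$. Also $|s_a(0)|\le2$ and $|2\sin(\pi i\lambda)|\ge e^{\pi\rho}-e^{-\pi\rho}$. Thus

$$|\phi(\lambda)|\le\frac{16^ke^{-\pi\rho/2}}{1-e^{-2\pi\rho}},$$

which implies the first claim. The second follows from Wallis's product, $\prod_{j\ge1}(1-1/4j^2)^{-1}=\pi/2$. ∎

### 3.2 A Matrix Bound

We next show that this decay cancels the exponential factor in $\Psi$ on a large complex domain.

**Lemma 5.** *Let $R\ge1$, and let $N,\Theta\in\mathbb C^{K\times K}$ satisfy $\|N\|_2\le R$ and $\|\Theta-I\|_2\le1$. Suppose that $\|X-\Theta N\|_2$ and $\|Y-\Theta N^*\|_2$ are at most $\gamma=1/(320R^3)$. Then $\Psi$ is holomorphic near $(X,Y)$, and*

$$|\Psi(X,Y)|\le(15R\cdot16^k)^K.$$

*Proof.* Put $X_0=\Theta N$ and $Y_0=\Theta N^*$, and let

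$$\tilde N=\begin{pmatrix}0&N\\N^*&0\end{pmatrix},\qquad T=(\Theta\oplus\Theta)\tilde N.$$

The eigenvalues of $T$ are $\pm\lambda_1,\dots,\pm\lambda_K$, where the $\lambda_a^2$ are the eigenvalues of $X_0Y_0$. We choose signs so that $\operatorname{Re}\lambda_a\ge0$. For any vector $v$, let $w=\tilde Nv$. Then $w^*v$ is real, and expanding $\|Tv-w\|_2^2\le\|w\|_2^2$ gives

$$\|Tv\|_2^2\le2\operatorname{Re}(w^*Tv). \tag{3}$$

*Step 1: individual eigenvalues.* Applied to a unit eigenvector, (3) gives $|\lambda_a|^2\le2R\operatorname{Re}\lambda_a$. So either $|\lambda_a|\le1/2$ or $\operatorname{Re}\lambda_a\ge1/(8R)$. In both cases Lemma 4 yields

$$|\phi(\lambda_a)|\le9R\cdot16^k\,e^{-\operatorname{Re}\lambda_a}. \tag{4}$$

*Step 2: their sum.* Write $\Theta=P+iH$ with $P,H$ Hermitian, so that $P\succeq0$. We claim that

$$\sum_a\operatorname{Re}\lambda_a\ \ge\ \|P^{1/2}NP^{1/2}\|_*. \tag{5}$$

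We prove this for all $P\succeq0$ and all Hermitian $H$. By continuity we may assume that $P\succ0$ and that $N$ is invertible.

For $\operatorname{Re}\zeta>0$, form $T_\zeta$ as above from $\Theta_\zeta=\zeta P+iH$. If $T_\zeta v=\lambda v$ with $v\neq0$, then $\lambda\,w^*v=w^*(\Theta_\zeta\oplus\Theta_\zeta)w$ has positive real part. Hence $T_\zeta$ has no eigenvalue on the imaginary axis. The sum of its eigenvalues in the right half-plane is therefore holomorphic in $\zeta$, and the real part $u(\zeta)$ of this sum is positive and harmonic.

Harnack's inequality for the half-plane gives $u(1)\ge u(t)/t$ for real $t\ge1$. As $t\to\infty$, the ratio tends to the sum of the positive eigenvalues of $(P\oplus P)\tilde N$. That sum is the right side of (5), which proves the claim.

Now $\operatorname{Re}\operatorname{tr}(X_0+Y_0)/2=\operatorname{Re}\operatorname{tr}(PN)$, which has modulus at most $\|P^{1/2}NP^{1/2}\|_*$. Since $\Psi(X_0,Y_0)=e^{-\operatorname{tr}(X_0+Y_0)/2}\prod_a\phi(\lambda_a)$, inequalities (4) and (5) give

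$$|\Psi(X_0,Y_0)|\le(9R\cdot16^k)^K.$$

*Step 3: perturbation.* Let $t\in[-1,1]$ and $v'=(I+itT)v$. Then $\operatorname{Im}(w^*v')=t\operatorname{Re}(w^*Tv)$, so (3) gives $\|tTv\|_2^2\le2R\|v\|_2\|v'\|_2$. By the AM-GM inequality,

$$\|v\|_2\le\|v'\|_2+\|tTv\|_2\le(1+R)\|v'\|_2+\tfrac12\|v\|_2.$$

Thus $\|(I+itT)^{-1}\|_2\le4R$. Taking $t=\pm1/j$ and using $T^2=X_0Y_0\oplus Y_0X_0$, we get $\|(I+X_0Y_0/j^2)^{-1}\|_2\le16R^2$.

We also have $\|XY-X_0Y_0\|_2\le5R\gamma$. Hence

$$I+XY/j^2=(I+X_0Y_0/j^2)(I+E_j),\qquad\|E_j\|_2\le1/(4j^2).$$

All these matrices are invertible. By Wallis's product, $|\Psi(X,Y)|\le(e^\gamma\pi/2)^K|\Psi(X_0,Y_0)|$, and the lemma follows. ∎

### 3.3 An Unbiased Estimate from a Small Sketch

Let $G\in\mathbb C^{n\times K}$ have i.i.d. standard complex Gaussian entries. For a low-rank matrix $M$, we construct an exactly unbiased estimate of $\Psi(M,M^T)$ from the $K\times K$ sketch $G^*MG$. This is the only place where the rank is used.

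Let $U$ be a Haar-random $K\times K$ unitary. For a positively oriented circle $\Gamma$ enclosing $0$, define a complex measure $\mu_\Gamma$ on $\mathbb C^{K\times K}$ by

$$\int f\,d\mu_\Gamma=\frac1{K!}\,\mathbb E_U\oint_{\Gamma^K}f\big(U\operatorname{Diag}(\theta)U^*\big)\prod_{a\ne b}\Big(1-\frac{\theta_a}{\theta_b}\Big)\prod_a\frac{e^{1/\theta_a}\,d\theta_a}{2\pi i\,\theta_a}.$$

If $f$ is a polynomial in the matrix entries, Cauchy's theorem shows that the integral does not depend on $\Gamma$. Taking the unit circle and applying Weyl's integration formula, we find

$$\int f\,d\mu_\Gamma=\mathbb E_U\big[f(U)\,e^{\operatorname{tr}U^*}\big]. \tag{6}$$

**Lemma 6.** *Let $M\in\mathbb R^{n\times n}$ have rank at most $K/2$, and let $N=G^*MG$. If $p(X,Y)$ is a product of traces of nonempty words in $X$ and $Y$, then*

$$\mathbb E_G\int p(\Theta N,\Theta N^*)\,d\mu_\Gamma(\Theta)=p(M,M^T).$$

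*Proof.* Let $l$ be the total number of letters in $p$. For a permutation $\tau$ of $l$ items, let $\Pi_\tau$ permute the factors of $(\mathbb C^n)^{\otimes l}$. Let $p_\tau(\Theta)$ be the product of $\operatorname{tr}(\Theta^{|c|})$ over the cycles $c$ of $\tau$. With $B=G\Theta G^*$, Wick's formula gives

$$\mathbb E_G\,B^{\otimes l}=\sum_\tau p_\tau(\Theta)\,\Pi_\tau.$$

We use Frobenius's formula $p_\tau=\sum_\kappa\chi_\kappa(\tau)s_\kappa$ [FH91]. Here $\kappa$ runs over the partitions of $l$ with at most $K$ parts, $\chi_\kappa$ is an irreducible character of the symmetric group, and the Schur functions $s_\kappa$ are orthonormal under Haar measure. When $f=p_\tau$, only the term $\overline{p_{\rm id}(U)}/l!$ of the exponential contributes to (6). Therefore

$$\mathbb E_G\int B^{\otimes l}\,d\mu_\Gamma=\sum_\kappa\frac{\chi_\kappa({\rm id})}{l!}\sum_\tau\chi_\kappa(\tau)\,\Pi_\tau. \tag{7}$$

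The right side is the sum of the isotypic projections for partitions with at most $K$ parts. By Schur–Weyl duality [FH91], it acts as the identity on $\mathcal V^{\otimes l}$ for every subspace $\mathcal V\subseteq\mathbb C^n$ of dimension at most $K$.

By cyclicity of the trace, for some $\tau$ and some $M_1,\dots,M_l\in\{M,M^T\}$,

$$p(\Theta N,\Theta N^*)=p(BM,BM^T)=\operatorname{tr}\big(\Pi_\tau B^{\otimes l}(M_1\otimes\cdots\otimes M_l)\big).$$

Now apply (7), with $\mathcal V$ the span of the columns of $M$ and $M^T$. ∎

**Lemma 7.** *For each $K\ge1$ there is a continuous function $\varphi:\mathbb C^{K\times K}\to\mathbb C$ with the following properties.*

*(a) $\mathbb E_G\,\varphi(G^*MG)=\Psi(M,M^T)$ for every $M\in\mathbb R^{n\times n}$ of rank at most $K/2$.*

*(b) For every $R\ge1$, there is a complex measure $\nu$ on $\mathbb C^{K\times K}$, of total variation at most $16^{kK}(2KR)^{CK^2}$, such that*

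$$\varphi(N)=\int e^{i\operatorname{Re}\operatorname{tr}(Z^*N)}\,d\nu(Z)\qquad\text{whenever }\|N\|_2\le R.$$

*Proof.* *Construction.* Let $\Psi_l$ be the homogeneous part of degree $l$ in the Taylor series of $\Psi$ at the origin. Expanding $\log\Psi$ shows that $\Psi_l$ is a linear combination of products of traces of words, with coefficients that do not depend on the size of the matrices.

For $K\times K$ matrices of norm at most $1/2$, we have $|\Psi|\le(e^{1/2}\pi/2)^K\le3^K$. Cauchy's estimate then gives $|\Psi_l(X,Y)|\le3^K(2b)^l$, where $b=\max(\|X\|_2,\|Y\|_2)$. Define

$$\Phi_l(X,Y)=\int\Psi_l(\Theta X,\Theta Y)\,d\mu_\Gamma(\Theta)=\frac1{l!}\,\mathbb E_U\big[\Psi_l(UX,UY)(\operatorname{tr}U^*)^l\big].$$

Then

$$\sum_l|\Phi_l(X,Y)|\le3^Ke^{2Kb}. \tag{8}$$

So $\Phi=\sum_l\Phi_l$ is entire. We set $\varphi(N)=\Phi(N,N^*)$.

*Polynomial growth.* Fix $R\ge1$ and let $\eta=1/(1280R^4)$. Let $\mathcal D_R$ be the set of pairs $(X,Y)$ such that $\|X-N\|_2<\eta$ and $\|Y-N^*\|_2<\eta$ for some $N$ with $\|N\|_2\le R$. This set is open, convex, and contains the origin.

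Take $\Gamma$ to be the circle $|\theta-1|=1+\eta$. On it, $\eta\le|\theta|\le3$ and $\operatorname{Re}(1/\theta)\le1/2$. So $\mu_\Gamma$ has total variation at most $(4/\eta)^{K^2}$.

Every $\Theta$ in the support of $\mu_\Gamma$ is within $\eta$ of a matrix $\Theta_0$ with $\|\Theta_0-I\|_2\le1$. For $(X,Y)\in\mathcal D_R$ we have $\|\Theta X-\Theta_0N\|_2\le4R\eta=1/(320R^3)$, and likewise for $Y$. By Lemma 5, the function $\int\Psi(\Theta X,\Theta Y)\,d\mu_\Gamma(\Theta)$ is holomorphic on $\mathcal D_R$. It agrees with $\Phi$ near the origin, and hence on all of $\mathcal D_R$. We conclude that

$$|\Phi|\le(4/\eta)^{K^2}(15R\cdot16^k)^K\le16^{kK}(2R)^{CK^2}\qquad\text{on }\mathcal D_R. \tag{9}$$

*Proof of (a).* For small $t>0$, bound (8) allows us to integrate term by term. Lemma 6 then gives

$$\mathbb E_G\,\varphi(tG^*MG)=\Psi(tM,tM^T).$$

The right side is real analytic for all $t>0$. The left side equals

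$$(\pi t)^{-nK}\int\varphi(G^*MG)\,e^{-\|G\|_F^2/t}\,dG.$$

This is also real analytic for all $t>0$, because $\varphi$ has polynomial growth by (9). So the identity holds at $t=1$.

*Proof of (b).* Regard $\varphi$ as a function of the $2K^2$ real coordinates $t_a$ of $N$. Through $\Phi$ it extends to an entire function of these coordinates. On the cube $[-2R,2R]^{2K^2}$ we have $\|N\|_2\le3KR$.

Apply (9) with $3KR$ in place of $R$, and with the corresponding $\eta$. It bounds the extension on the polydisc of radius $\eta/(4K)$ around each point of the cube. By Cauchy's estimate, every derivative of order at most two in each coordinate is at most $16^{kK}(2KR)^{CK^2}$ on the cube.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f=\varphi\cdot\prod_a\chi(t_a/R)$. After enlarging $C$, the function $\prod_a(1-\partial_a^2)f$ has $L^1$ norm at most $16^{kK}(2KR)^{CK^2}$. So $|\hat f(\xi)|$ is at most this quantity times $\prod_a(1+\xi_a^2)^{-1}$. Fourier inversion gives $\nu$. ∎

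### 3.4 Growth in Imaginary Directions

We can now prove the central inequality.

**Lemma 8.** *Let $n\ge2$ and $1\le r,k\le n$. Let $h$ be a rank-$r$ test, and define $F(z)=\mathbb E_{W,S}\,h(W+S+\operatorname{Diag}(z))$ for $z\in\mathbb C^n$. For real vectors $u,v$ with $\|v\|_\infty\le1$,*

$$|F(u+iv)|\le e^{L\|v\|_\infty},\qquad\text{where }L=C(rk+r^2\log n).$$

*Proof.* First let $v\in\{-1,1\}^n$, and put $J=\operatorname{Diag}(v)$. The function

$$g(A)=\mathbb E_S\,h(JA+S+\operatorname{Diag}(u))=\sum_M\beta_Me^{i\langle M,A\rangle}$$

is again a rank-$r$ test. Averaging over $S$ removes every frequency that has an entry larger than $4\sqrt k$ in modulus. So all frequencies of $g$ satisfy $\|M\|_2\le4n\sqrt k$.

The matrices $JW$ and $W$ have the same law. By (2) and Lemma 7(a) with $K=2r$,

$$F(u+iv)=\mathbb E\,g(W+iI)=\sum_M\beta_M\Psi(M,M^T)=\mathbb E_G\sum_M\beta_M\,\varphi(G^*MG).$$

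Fix $G$, and apply Lemma 7(b) with $R_G=1+4n\sqrt k\,\|G\|_F^2$. We have $\operatorname{Re}\operatorname{tr}(Z^*G^*MG)=\langle M,\operatorname{Re}(GZG^*)\rangle$, where the last real part is entrywise. Hence

$$\Big|\sum_M\beta_M\,\varphi(G^*MG)\Big|=\Big|\int g\big(\operatorname{Re}(GZG^*)\big)\,d\nu(Z)\Big|\le16^{kK}(2KR_G)^{CK^2}.$$

For every positive integer $p$, we have $\mathbb E\|G\|_F^{2p}\le(nK+p)^p$. Since $r,k\le n$, the right side has expectation at most $16^{2rk}n^{Cr^2}$. Thus $|F(u+iv)|\le e^L$.

The function $F$ is a finite exponential sum with real frequencies. By Hadamard's three-lines theorem, $v\mapsto\log\sup_u|F(u+iv)|$ is convex. It is at most $L$ at the vertices of $[-1,1]^n$, and so on the whole cube. It is at most $0$ at the origin. Convexity along rays from the origin finishes the proof. ∎

### 3.5 Completing the Proof

The next argument follows the familiar route from bounds on parities to direct product theorems (see, e.g., [Ung09]).

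**Lemma 9.** *Let $m\ge1$, $2m\le n$, $k\le n$ and $\sigma\le1/2$. Let $L$ be as in Lemma 8 with $r=2m$. On input (1), every $m$-query algorithm satisfies*

$$\Pr\big[\|\tilde d-z\|_2^2\le\sigma^2n/8\big]\le e^{2\sigma L-n/6}.$$

*Proof.* By Lemma 3 and dominated convergence, we may assume that the query maps take finitely many values. Put $t=2/\sigma$. For $s\in\{-1,0,1\}^n$, let $F_s$ be the function of Lemma 8 for the test $A\mapsto\mathbb E\,e^{it\,s^T\tilde d}$. Completing the square in the Gaussian density of $z$ and shifting the contour gives

$$\big|\mathbb E\,e^{it\,s^T(\tilde d-z)}\big|=e^{-2\|s\|_2^2}\,\big|\mathbb E_zF_s(z-2i\sigma s)\big|\le e^{-2\|s\|_2^2+2\sigma L}.$$

Now draw the entries of $s$ independently, equal to $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. For real $a$,

$$\mathbb E\,e^{ias_1}=\tfrac23+\tfrac13\cos a\ \ge\ \max\{\tfrac13,\,1-\tfrac{a^2}6\}\ \ge\ e^{-a^2/3}.$$

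Averaging over $s$, we obtain

$$\mathbb E\,e^{-t^2\|\tilde d-z\|_2^2/3}\le e^{2\sigma L}\big(\tfrac23+\tfrac13e^{-2}\big)^n\le e^{2\sigma L-n/3}.$$

On the event in the statement, the random variable on the left is at least $e^{-n/6}$. Markov's inequality gives the claim. ∎

*Proof of Theorem 1.* Let $m$ be the integer part of the claimed bound. We choose $c$ small, and then $\epsilon_0$ small in terms of $c$. In particular $m\ge1$. Suppose that an $m$-query algorithm succeeds on all matrices of Frobenius norm at most $1$. Set

$$k=\big\lceil m\log n+(120\epsilon)^2n\big\rceil,\qquad\sigma=60\epsilon\sqrt{n/k},\qquad\alpha=10n/\sqrt k.$$

Then $\sigma\le1/2$. Since $n\ge1/\epsilon^2$, we have $m\le c(n^2/\log n)^{1/3}$. Hence $2m\le n$ and $k\le n$.

Draw $A$ from (1), run the algorithm on $A/\alpha$, and let $\tilde d$ be $\alpha$ times its output. The variance bound for $W+S$ gives

$$\mathbb E\|A\|_F^2\le\frac{5n^2}k+\sigma^2n\le0.06\,\alpha^2,\qquad\mathbb E\|\operatorname{diag}(A)-z\|_2^2\le\frac{5n}k\le0.05\,\epsilon^2\alpha^2.$$

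By Markov's inequality, with probability at least $2/3-0.11>1/2$,

$$\|\tilde d-z\|_2\le2\epsilon\alpha\le\sigma\sqrt{n/8}.$$

On the other hand, $k\ge m\log n$ implies $L\le Cmk$. Therefore

$$\Big(\frac{\sigma L}n\Big)^2\le\frac{C\epsilon^2m^2k}n\le C\Big(\frac{\epsilon^2m^3\log n}n+\epsilon^4m^2\Big)\le C(c^3+c^2).$$

For small $c$ this gives $2\sigma L\le n/12$. Lemma 9 then bounds the same probability by $e^{-n/12}<1/2$, a contradiction. This proves the lower bound under the promise $\|A\|_F\le1$, and hence for $Q(n,\epsilon)$.

If $\|A\|_F\le1$, then $B=I+(A+A^T)/2$ is symmetric positive semidefinite, $\|\bar B\|_F\le1$, and $B_{aa}=1+A_{aa}$. A query to $B$ costs two queries to $A$. This gives the semidefinite case after halving $c$.

Finally, if $n\ge\epsilon^{-4}\log(1/\epsilon)$, then $n/\log n\ge\epsilon^{-4}/5$. So the minimum in the theorem is $\Omega(1/\epsilon^2)$. ∎

## 4 Quantum Diagonal Estimators in Moderate Dimension

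We now prove Theorem 2. As in Hutch++ [MMMW21] and Diag++ [BN22], we first remove a low-rank approximation and then estimate what remains. The second stage is quantum, and its cost depends on the spectral norm.

### 4.1 Matrices of Small Spectral Norm

We encode weighted sums of the diagonal in the phase of a Gaussian state. The construction rests on the classical factorization of a rotation into three shears [Pae86].

Let $H$ be real symmetric with $\|H\|_2\le1$. For a real function $f$, let $\mathsf X_f$ multiply the state of a register $q$ by $e^{iq^Tf(H)q/2}$. Let $\mathsf P_f$ be the same operation in the Fourier basis. Let $\psi_0(q)=\pi^{-n/4}e^{-\|q\|_2^2/2}$.

**Lemma 10.** *For every integer $D\ge1$, there is a circuit that maps $\psi_0$ to within $O(n2^{-D})$ of $e^{i\operatorname{tr}(H)/2}\psi_0$ and leaves its auxiliary registers unchanged. It depends on $H$ only through $O(D)$ operations of the form $w\leftarrow w\pm Hy$.*

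*Proof.* Let $f_1(\lambda)=\tan(\lambda/2)$ and $f_2(\lambda)=\sin\lambda$. We claim that

$$\mathsf X_{f_1}\mathsf P_{f_2}\mathsf X_{f_1}\psi_0=e^{i\operatorname{tr}(H)/2}\psi_0. \tag{10}$$

In the eigenbasis of $H$ everything factors, so it suffices to treat one eigenvalue $\lambda$. Put $\gamma=1-i\tan(\lambda/2)$. The first operator maps $e^{-q^2/2}$ to $e^{-\gamma q^2/2}$, whose Fourier transform is $\gamma^{-1/2}e^{-p^2/(2\gamma)}$. Since $1/\gamma-i\sin\lambda=1/\bar\gamma$, the second operator produces

$$(\bar\gamma/\gamma)^{1/2}e^{-\bar\gamma q^2/2}=e^{i\lambda/2}e^{-\bar\gamma q^2/2}.$$

The third produces $e^{i\lambda/2}e^{-q^2/2}$, which proves (10).

Replace $f_1,f_2$ by their Taylor polynomials of degree $D$. These have error $O(2^{-D})$ on $[-1,1]$. In each of the three steps of (10), the variable being acted on is Gaussian with covariance at most $I$. Using $|e^{ia}-1|\le|a|$, each step therefore incurs error $O(n2^{-D})$ in norm.

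It remains to implement $\mathsf X_f$ exactly for $f(\lambda)=\sum_{j=1}^Dc_j\lambda^j$. We use registers $w_1,\dots,w_D$ with arbitrary initial contents, in the manner of Ben-Or and Cleve [BC92]. Perform

$$w_1\leftarrow w_1+Hq,\quad w_2\leftarrow w_2+Hw_1,\quad\dots,\quad w_D\leftarrow w_D+Hw_{D-1}.$$

Apply the phase $\exp(\frac i2\sum_jc_j\,q^Tw_j)$, and undo the additions. Then repeat, omitting the first addition and using the opposite phase. The values of $w_j$ in the two passes differ by exactly $H^jq$. So the net effect is $\mathsf X_f$. ∎

**Lemma 11.** *Suppose that $\|B\|_2\le\Lambda$ for a known $\Lambda>0$, and let $b=1+\Lambda\sqrt n/\epsilon$. Then $O(b\log(2nb))$ queries to $B$ suffice to estimate $\operatorname{diag}(B)$ to Euclidean error $\epsilon$ with probability at least $0.9$.*

*Proof.* We follow Jordan's gradient algorithm [Jor05]. Let $a=8\sqrt n/\epsilon$. Prepare a register $\xi$ in the state

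$$\psi_1(\xi)=\prod_{j=1}^na^{-1/2}\cos\frac{\pi\xi_j}{2a},\qquad\xi\in[-a,a]^n.$$

Suppose that we multiply this state by $e^{i\xi^T\operatorname{diag}(B)}$ and measure in the Fourier basis. By Plancherel's theorem, the outcome has expected squared distance $\|\nabla\psi_1\|_{L^2}^2=n\pi^2/(4a^2)\le0.04\epsilon^2$ from $\operatorname{diag}(B)$. So it suffices to produce the phase-shifted state within $0.01$ in norm.

Let $\ell=\lceil2a\Lambda\rceil=O(b)$. Controlled on $\xi$, take

$$H=\big(\operatorname{Diag}(\xi)B+B^T\operatorname{Diag}(\xi)\big)/\ell.$$

Then $\|H\|_2\le1$ and $\ell\operatorname{tr}(H)/2=\xi^T\operatorname{diag}(B)$. An operation $w\leftarrow w\pm Hy$ costs two queries, because

$$\ell\,x^THy=(\xi\odot x)^TBy+(\xi\odot y)^TBx.$$

Apply the circuit of Lemma 10 a total of $\ell$ times to a register in state $\psi_0$. This produces the required phase with error $O(\ell n2^{-D})$, uniformly in $\xi$. Choose $D=O(\log(2nb))$. ∎

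### 4.2 Deflation

We use the following consequence of [HMT11, Theorem 10.6]. Let $A'$ be a real $n\times2n$ matrix, and let $2\le p\le n/2$. Let $V$ be an orthonormal basis for the span of the products of $A'$ with $2p$ independent standard Gaussian vectors. Then

$$\mathbb E\|(I-VV^T)A'\|_2\le7\|A'\|_F/\sqrt p. \tag{11}$$

*Proof of Theorem 2.* Let $p=\lceil(n\log^2(n/\epsilon)/\epsilon^2)^{1/3}\rceil$, so that $p\ge2$. If $2p>n$, we read the matrix with $n$ sufficiently accurate noisy products. Otherwise, we use noisy products with $\varsigma=1/(np)$ as follows.

First run Hutchinson's estimator with $100$ products, obtaining $d_0$. With probability at least $0.98$ its error is at most $1$. In that case $A_1=A-\operatorname{Diag}(d_0)$ satisfies $\|A_1\|_F^2\le2$. Condition on such a $d_0$.

A noisy product of $A_1$ with a standard Gaussian vector is an exact product of $A'=[A_1\ \ \varsigma I]$ with a standard Gaussian vector. Also $\|A'\|_F\le2$. We use $2p$ such products to form $V$.

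A further $2p$ noisy products give $Z=A_1^TV+E$, where $\mathbb E\|E\|_F^2=2np\varsigma^2\le1/p$. By (11), the matrix $B=A_1-VZ^T$ satisfies $\mathbb E\|B\|_2\le15/\sqrt p$. So $\|B\|_2\le150/\sqrt p$ with probability at least $0.9$.

The matrix $A-B$ is known, so a query to $B$ costs one query to $A$. Apply Lemma 11 with $\Lambda=150/\sqrt p$, and add $\operatorname{diag}(A-B)$ to its output. The total failure probability is at most $0.22$. The number of queries is

$$O\Big(p+\frac1\epsilon\sqrt{\frac np}\,\log\frac n\epsilon\Big)=O(p).\qquad∎$$
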